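# Fundamental limits of matrix estimation without a prior: the weak-signal case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation, under squared loss, of an arbitrary $n\times m$ matrix with entries in $[-1,1]$, where $m/n\to\alpha>0$. Each entry is observed through a known channel whose capacity $C_n$ lies between the orders $1/n$ and $(\log n)/n$. Our regularity conditions cover Gaussian noise, sparse bipartite graphs and the completion of sign matrices. The benchmark is an oracle that knows the matrix up to the order of its rows and columns, and that loses a vanishing fraction of the observations. If $(n+m)C_n\le(1-\varepsilon)\log n$, a single, computationally inefficient estimator matches this oracle at every matrix. If $(n+m)C_n\ge(1+\varepsilon)\log n$, no estimator does. For Gaussian noise at a fixed signal-to-noise ratio, away from phase transitions, we show that the common risk is given by a replica formula. It depends only on the graphon limit and the mean square of the matrix.

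## 1 Introduction

Principal component analysis, biclustering, network analysis and matrix completion all ask for a matrix to be recovered from noisy observations of its entries. The basic example is
$$
Y=\sqrt{\frac{\lambda}{n}}\,M+Z, \tag{1}
$$
where $M$ is an $n\times m$ matrix, $m/n\to\alpha\in(0,\infty)$, and $Z$ has independent standard Gaussian entries. When $M=UV^{\intercal}$ has fixed rank and the rows of $U$ and $V$ are i.i.d., Miolane [16] computed the limit of the minimum mean squared error (MMSE), as predicted in [13]. This describes a signal that has low rank, is random, and has a law known to the statistician. Our aim is to find the fundamental limit when all three assumptions are dropped.

Following Robbins [18], we replace the prior by a symmetry. Most estimators do not use the order of the rows or of the columns. At a given $M$, the best such estimator is the Bayes estimator of an oracle that knows $M$ up to these two orders. This oracle knows the rank, the empirical laws of the factors, and every other detail of $M$. Two questions follow. Can one estimator do as well as the oracle at all matrices simultaneously? What is the risk of the oracle?

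For vectors these questions belong to compound decision theory and are well understood [8, 11, 12, 18]. For matrices, the closest results are of four kinds.

- The formula of [16] has been extended to general finite-rank interactions [3, 17]. In the symmetric case, slowly growing ranks are treated in [1]. The prior is known in these works.
- Optimal singular value shrinkage [7] needs no prior. It is optimal within a class of rotationally invariant rules, which cannot exploit sparsity or clusters.
- Empirical Bayes methods estimate the priors of the factors [19, 22]. The analysis of [22] assumes a fixed rank and spikes above the spectral threshold. It reaches the error of approximate message passing, which can exceed the MMSE.
- Results on graphons and biclustering [2, 4, 6] allow very general matrices, but give the risk up to constant factors at best. In (1) with $\lambda$ fixed, the risk is of constant order.

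In this paper we answer the first question for bounded matrices and a class of weak channels, allowing the estimator a vanishing fraction more data than the oracle. There is a sharp threshold at
$$
(n+m)\,C_n=\log n,
$$
where $C_n$ is the capacity of the channel that carries one entry. In (1) this is $\lambda=2\log n/(1+\alpha)$. Below the threshold, one estimator matches the oracle at every matrix, with a polynomially small error. Above it, every estimator falls short by a constant at some matrix. We answer the second question for (1) with $\lambda$ fixed, by showing that the formula of [16] holds uniformly over all bounded deterministic matrices, whatever their rank.

These results are information-theoretic. We make no claim about efficient algorithms.

## 2 Main results

### 2.1 The model and the oracle

Let $\mathcal T\subset[-1,1]$ be compact, and let $(W_t)_{t\in\mathcal T}$ be a family of probability measures, which depends on $n$. The signal is a deterministic matrix $M\in\mathcal T^{n\times m}$. We observe independent variables $Y_e\sim W_{M_e}$, for $e\in[n]\times[m]$. The risk of an estimator $\hat\theta$ is
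$$
R(\hat\theta,M)=\frac1{nm}\,\mathbb E\,\|\hat\theta(Y)-M\|^2,
$$
where $\|\cdot\|$ is the Frobenius norm. We write $D(\cdot\|\cdot)$ for relative entropy. Logarithms are natural.

Fix a probability measure $\pi$ on $\mathcal T$ and set
$$
W_*=\int W_t\,\pi(dt),\qquad r_t=\frac{dW_t}{dW_*},\qquad C_n=\int D(W_t\|W_*)\,\pi(dt).
$$

**Definition 1.** The channel is *regular* if there is a constant $A\ge1$ such that $1/A\le nC_n\le A\log n$ and the following conditions hold.

- **(H1)** For each $s\in(0,1]$ and all large $n$, every density $r_t$ exists and $\int r_t^{1+s}dW_*\le1+(s+As^2)C_n$.
- **(H2)** Some statistic has mean $t$ and second moment at most $A/C_n$ under $W_t$, for every $t$.
- **(H3)** There is a set $\mathcal T_n\subset\mathcal T$ of at most $n^A$ points such that every $t$ has some $t'\in\mathcal T_n$ with $\chi^2(W_t\|W_{t'})\le A/n^2$.

By (H1), $\sup_tD(W_t\|W_*)\le(1+o(1))C_n$, so $C_n$ is asymptotically the Shannon capacity. The following channels are regular when $\lambda$ or $d$ lies between a positive constant and a multiple of $\log n$ (Appendix A).

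| Problem | $\mathcal T$ | Observation | $nC_n\sim$ | Threshold |
|---|---|---|---|---|
| Gaussian noise (1) | $[-1,1]$ | $\mathcal N(t\sqrt{\lambda/n},1)$ | $\lambda/2$ | $\lambda=\frac{2\log n}{1+\alpha}$ |
| Sparse bipartite graph | $[0,1]$ | $\mathrm{Ber}(td/n)$ | $d/\mathrm e$ | $d=\frac{\mathrm e\log n}{1+\alpha}$ |
| Completion | $\{-1,1\}$ | $t$ with probability $d/n$, else $0$ | $d\log2$ | $d=\frac{\log_2n}{1+\alpha}$ |

For $u\in[0,1]$, let $S_u$ be the random set of entries that remain when each entry is erased independently with probability $u$. For a random signal $\Theta$ with law $\mu$, define
$$
\mathrm{mmse}(\mu,u)=\frac1{nm}\,\mathbb E\,\big\|\Theta-\mathbb E[\Theta\mid S_u,Y_{S_u}]\big\|^2 .
$$
This is nondecreasing in $u$. Let $\mu_M$ be the law of $(M_{\sigma(i)\tau(j)})_{i,j}$, where $\sigma,\tau$ are independent uniform permutations. Let $P_M$ be the law of $Y$ under this prior. The *oracle risk* is
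$$
\mathrm{MMSE}_u(M)=\mathrm{mmse}(\mu_M,u).
$$

An estimator is *equivariant* if it commutes with permutations of rows and of columns. Its risk at $M$ then equals its Bayes risk under $\mu_M$. Since the posterior mean under $\mu_M$ is equivariant,
$$
\mathrm{MMSE}_0(M)=\min_{\hat\theta\ \mathrm{equivariant}}R(\hat\theta,M). \tag{2}
$$

### 2.2 A universal estimator

We define a prior $\nu$ on block matrices.

1. Draw $(k,l)$ uniformly from $[n]\times[m]$.
2. Draw a $k\times l$ matrix $B$ with independent uniform entries in $\mathcal T_n\cup\{*\}$.
3. Draw independent uniform labels $a_1,\dots,a_n\in[k]$ and $b_1,\dots,b_m\in[l]$.
4. Put $\Theta_{ij}=B_{a_ib_j}$, and replace each symbol $*$ in $\Theta$ by an independent sample from $\pi$.

Let $Q$ be the law of $Y$ under $\nu$. For $\eta\in(0,1)$, define
$$
(\hat\theta_\eta)_e=\frac1\eta\int_0^\eta\mathbb E_{S_u}\Big[\mathbb E_\nu\big[\Theta_e\mid Y_{S_u\setminus\{e\}}\big]\Big]\,du. \tag{3}
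$$
The posterior mean is set to $0$ where the density of the observations vanishes. This estimator is equivariant and depends only on $n$, $m$, $\eta$ and the channel.

**Theorem 1 (Matching the oracle).** *Suppose that the channel is regular and that $(n+m)C_n\le(1-\varepsilon)\log n$ for a fixed $\varepsilon>0$. There is $\delta>0$ such that, for all large $n$, all $\eta\in(0,1)$ and all $M\in\mathcal T^{n\times m}$,*
$$
\mathrm{MMSE}_0(M)\le R(\hat\theta_\eta,M)\le\mathrm{MMSE}_\eta(M)+\frac{n^{-\delta}}{\eta}.
$$

With $\eta=n^{-\delta/2}$, both the error term and the fraction of data withheld from the oracle are polynomially small. The withheld data matter only when the oracle risk changes abruptly with the sampling rate, as it does at a first-order phase transition. We do not know whether the upper bound holds at such points with $\mathrm{MMSE}_0$ in place of $\mathrm{MMSE}_\eta$.

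### 2.3 The threshold is sharp

**Theorem 2 (Impossibility above the threshold).** *Suppose that the channel is regular and that $(n+m)C_n\ge(1+\varepsilon)\log n$ for a fixed $\varepsilon>0$. There are constants $\eta,c>0$ such that, for all large $n$ and every estimator $\hat\theta$, some $M\in\mathcal T^{n\times m}$ satisfies*
$$
R(\hat\theta,M)\ge\mathrm{MMSE}_\eta(M)+c .
$$

Here $\hat\theta$ need not be equivariant, and the oracle loses a constant fraction of its data.

### 2.4 The Replica-Symmetric formula for an arbitrary matrix

We now consider the Gaussian model (1) with $\lambda$ fixed. Let $\gamma$ be the law of $Z$. The *free energy* of $M$ is
$$
F_n(M,\lambda)=\frac1nD(P_M\|\gamma).
$$
Let $\mathbb S_N^+$ be the cone of $N\times N$ positive semidefinite matrices. For $G\in\mathbb S_N^+$, take $g\sim\mathcal N(0,G)$ and an independent uniform index $I\in[N]$, and put
$$
\psi_N(G)=\mathbb E\log\Big(\frac1N\sum_{i=1}^N\exp\big(g_i+G_{Ii}-\tfrac12G_{ii}\big)\Big).
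$$
Define
$$
\Phi_M(\lambda)=\sup_{q_2\in\mathbb S_m^+}\ \inf_{q_1\in\mathbb S_n^+}\Big\{\psi_n(\lambda\alpha Mq_2M^{\intercal})+\alpha\,\psi_m(\lambda M^{\intercal}q_1M)-\frac{\lambda\alpha}2\mathrm{Tr}\big[q_1Mq_2M^{\intercal}\big]\Big\}. \tag{4}
$$
We use the same definition, with the same $\alpha$, for matrices of any dimensions. We will see that $\Phi_M$ is convex. With $\Phi_M'$ its right derivative, let
$$
\mathcal E_M(\lambda)=\frac{\|M\|^2}{nm}-\frac2\alpha\,\Phi_M'(\lambda).
$$

**Theorem 3 (Replica-Symmetric formula).** *Consider (1), fix $0<\lambda_1<\lambda<\lambda_2$, and let $\hat\theta=\hat\theta_{1/\log n}$. Uniformly over $M\in[-1,1]^{n\times m}$,*
$$
F_n(M,\lambda)-\Phi_M(\lambda)\longrightarrow0
$$
*and*
$$
\mathcal E_M(\lambda_2)-o(1)\le\mathrm{MMSE}_0(M)\le R(\hat\theta,M)\le\mathcal E_M(\lambda_1)+o(1). \tag{5}
$$

### 2.5 Consequences

In this section the model is (1). A *kernel*, or bipartite graphon, is a measurable map $K:[0,1]^2\to[-1,1]$. Its cut norm is $\|K\|_\square=\sup_{S,T}|\int_{S\times T}K|$. A matrix $M$ defines a step kernel $K_M$. To *relabel* a kernel is to apply a measure-preserving map to each variable.

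**Corollary 1 (Limit of the risk).** *Let $M_n\in[-1,1]^{n\times m}$ satisfy $\|M_n\|^2/(nm)\to\rho$, and suppose that $K_{M_n}\to K$ in cut norm after relabeling. Then $\Phi_{M_n}$ converges to a convex function $\Phi_K$ that depends only on $K$ and $\alpha$. At every $\lambda$ where $\Phi_K$ is differentiable, $\mathrm{MMSE}_0(M_n)$ and $R(\hat\theta_{1/\log n},M_n)$ both converge to $\rho-\frac2\alpha\Phi_K'(\lambda)$.*

The same estimator attains the minimax constant of every bounded class that ignores the order of rows and columns. Examples are sparse low-rank matrices, biclustering matrices, and smooth or monotone matrices with unknown orderings.

**Corollary 2 (Minimax risk).** *Let $\mathcal M_n\subset[-1,1]^{n\times m}$ be nonempty and invariant under row and column permutations. Put $\mathcal E(\lambda)=\limsup_n\sup_{M\in\mathcal M_n}\mathcal E_M(\lambda)$. For all but countably many $\lambda$,*
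$$
\limsup_{n\to\infty}\ \inf_{\hat\theta}\sup_{M\in\mathcal M_n}R(\hat\theta,M)=\limsup_{n\to\infty}\sup_{M\in\mathcal M_n}R(\hat\theta_{1/\log n},M)=\mathcal E(\lambda).
$$

Finally, we return to the model of [16], where the entries may be unbounded. Write $Y=X+Z$ with $X=\sqrt{\lambda/n}\,UV^{\intercal}$. The matrices $U$ and $V$ are independent, and their rows are i.i.d. with laws $P_U,P_V$ on $\mathbb R^k$. These laws have finite second moments and invertible covariance matrices. Let $\Phi(\lambda)$ be the limit of the free energy, which is given by (13) below.

Let $\lambda_n=\sqrt{\log n}$. Build $\hat\theta_\eta$ for the Gaussian channel with parameter $\lambda_n$, and put $\hat X_\eta=\sqrt{\lambda_n/n}\,\hat\theta_\eta$. This estimator does not depend on $\lambda$, $k$, $P_U$ or $P_V$.

**Corollary 3 (Unknown priors).** *For all such $k,P_U,P_V$, and every $\lambda$ at which $\Phi$ is differentiable,*
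$$
\lim_{\eta\to0}\limsup_{n\to\infty}\frac1n\mathbb E\|\hat X_\eta-X\|^2=\lim_{n\to\infty}\frac1n\mathbb E\big\|\mathbb E[X\mid Y]-X\big\|^2 .
$$

This includes the range of $\lambda$ between the information-theoretic and the spectral thresholds, where the leading singular vectors of $Y$ are uninformative.

## 3 Proof technique

A general matrix is far from every block matrix in Frobenius norm. We therefore approximate the law of the observations instead of the signal.

Given the order of the columns, one row of $Y$ carries at most about $mC_n$ nats on the identity of that row. We show that the $n$ rows of $M$ can then be replaced by a sample of about $e^{mC_n}$ of them, at a cost of $o(n)$ in relative entropy. The same argument leaves about $e^{nC_n}$ distinct columns. The resulting block matrix has about $e^{(n+m)C_n}$ entries, and below the threshold these can be described with $o(n)$ nats. A chain rule turns this bound on relative entropy into a bound on squared error.

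For Theorem 2 we build a matrix in which a small fraction of the rows and columns use the full capacity to identify themselves. The block where they meet has too many distinct entries to be learned from the data, but the oracle can look them up.

For Theorem 3 we prove, by a cavity computation on one row and one column, that the free energy is Lipschitz in the operator norm of the kernel. The weak regularity lemma then reduces the statement to the theorem of [16].

We will often use the following consequence of Pinsker's inequality. If $|\xi|\le b$ and $\mathcal G$ is a $\sigma$-field, then
$$
\mathbb E\big(\mathbb E[\xi\mid\mathcal G,Y']-\mathbb E[\xi\mid\mathcal G]\big)^2\le2b^2\,I(\xi;Y'\mid\mathcal G). \tag{6}
$$
We also write $\chi_n=\sup_t\chi^2(W_t\|W_*)$. By (H1) with $s=1$, we have $\chi_n\le(1+A)C_n$. One observation carries at most $\chi_n$ nats about its entry, whatever the law of that entry.

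## 4 A covering principle

Relative entropy has no triangle inequality, so we use a stronger comparison. For $s\in(0,1]$ and $\Delta\ge0$, write $P\preceq_{s,\Delta}P'$ if
$$
P(E)\le e^{\Delta}P'(E)^s\qquad\text{for every event }E.
$$
The relation remains true when $s$ is decreased or $\Delta$ is increased.

**Lemma 1.**

(a) *If $P\preceq_{s,\Delta}P'$ and $P'\preceq_{s',\Delta'}P''$, then $P\preceq_{ss',\Delta+\Delta'}P''$.*

(b) *If $P_x\preceq_{s,\Delta}P'_x$ for all $x$, the same holds for their mixtures over a common law of $x$.*

(c) *If $\mathbb E_P(dP/dP')^r\le e^\Delta$ for some $r>0$, then $P\preceq_{r/(1+r),\Delta}P'$.*

(d) *If $P\preceq_{s,\Delta}P'$, then $P(\log\frac{dP}{dP'}>x)\le e^{\Delta-sx}$ for all $x$, and $D(P\|P')\le(\Delta+1)/s$.*

*Proof.* Part (a) is immediate, (b) is Jensen's inequality, and (c) is Hölder's inequality. For (d), the event $\{dP/dP'>e^x\}$ has $P'$-probability at most $e^{-x}$. This gives the tail bound. Integrating $\min(1,e^{\Delta-sx})$ over $x\ge0$ gives the bound on $D$. ∎

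Part (i) of the next lemma uses the permanent argument of Han and Niles-Weed [11]. Part (ii) combines it with the soft covering method of Wyner [20] and of Han and Verdú [10].

**Lemma 2 (Covering).** *Fix $s,\zeta\in(0,1]$. There are $s',\delta>0$ such that the following holds for all large $N$. Let $k\le N$ be an integer, and let $p_1,\dots,p_N$ be probability densities with respect to a probability measure $\varrho$, such that*
$$
\int p_i^{1+s}\,d\varrho\le(kN^{-4\zeta})^s\qquad\text{for all }i. \tag{7}
$$
*Let $\Pi$ be the average of $p_{\sigma(1)}\otimes\dots\otimes p_{\sigma(N)}$ over all permutations $\sigma$.*

(i) *With $f=\frac1N\sum_ip_i$, we have $\Pi\preceq_{s',N^{1-\delta}}f^{\otimes N}$.*

(ii) *There are indices $i_2,\dots,i_k$ such that, with $g=\frac1k\big(1+\sum_{a=2}^kp_{i_a}\big)$, we have $\Pi\preceq_{s',N^{1-\delta}}g^{\otimes N}$.*

*Proof.* All integrals are with respect to $\varrho$. The left side of (7) is at least $1$, so $k\ge N^{4\zeta}$. Put $v=kN^{-2\zeta}$. By (7) and Markov's inequality,
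$$
\int_{\{p_i>v\}}p_i\le N^{-2s\zeta}. \tag{8}
$$

(i) Define $H_{ij}=\frac1N\int p_ip_j/f$. This matrix is positive semidefinite and doubly stochastic, so its eigenvalues $h_1,\dots,h_N$ lie in $[0,1]$. Its normalized trace is
$$
\frac{\mathrm{Tr}\,H}N=\frac1N\sum_i\int p_i\cdot\frac{p_i}{Nf}.
$$
The ratio $p_i/(Nf)$ is always at most $1$. It is at most $N^{-\zeta}$ when $p_i\le v$ and $f\ge N^{-\zeta}$. Moreover $\int_{\{f<N^{-\zeta}\}}f\le N^{-\zeta}$. Together with (8), this gives $\mathrm{Tr}\,H\le3N^{1-s\zeta}$.

Expanding the square of the likelihood ratio gives
$$
\mathbb E_\Pi\frac{d\Pi}{df^{\otimes N}}=\frac{N^N}{N!}\,\mathrm{per}(H).
$$
Let $z$ be a circular complex Gaussian vector with covariance $H$. Wick's formula gives $\mathrm{per}(H)=\mathbb E\prod_i|z_i|^2$. By the inequality of arithmetic and geometric means, for $t\in(0,1)$,
$$
\frac{N^N}{N!}\,\mathrm{per}(H)\le\frac{\mathbb E\|z\|^{2N}}{N!}\le t^{-N}\,\mathbb E\,e^{t\|z\|^2}=t^{-N}\prod_i\frac1{1-th_i}\le t^{-N}(1-t)^{-\mathrm{Tr}H}.
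$$
For $t=N/(N+1)$, the right side is at most $e\,(N+1)^{\mathrm{Tr}H}$. Part (i) follows from Lemma 1(c) with $r=1$.

(ii) Draw $i_2,\dots,i_k$ independently and uniformly, and let $g_0$ be the average of the $p_{i_a}$. Let $\tilde f$ and $\tilde g_0$ be the analogues of $f$ and $g_0$ for the truncated functions $p_i1_{\{p_i\le v\}}$. By the Cauchy–Schwarz inequality and independence,
$$
\mathbb E\int|\tilde f-\tilde g_0|\le\sqrt{\frac{v}{k-1}}\le\sqrt2\,N^{-\zeta}.
$$
By (8), truncation changes each of $f$ and $g_0$ by at most $N^{-2s\zeta}$ in $L^1$. Also $\int|g-g_0|\le2/k$. Hence, for some choice of the indices,
$$
\xi:=\int|f-g|\le6N^{-s\zeta}.
$$

Let $r=s\zeta/8$. On $\{f\le2g\}$ we have $f(f/g)^r\le f+2|f-g|$. The set $\{f>2g\}$ has $f$-mass at most $2\xi$. We also have $g\ge1/k$, and (7) with Jensen's inequality gives $\int f^{1+2r}\le k^{2r}$. The Cauchy–Schwarz inequality on $\{f>2g\}$ therefore yields
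$$
\int f\,(f/g)^r\le1+2\xi+\sqrt{2\xi}\;k^{2r}\le1+16N^{-s\zeta/4}.
$$
Taking the $N$-th power and using Lemma 1(c), we get $f^{\otimes N}\preceq g^{\otimes N}$ with parameters $r/(1+r)$ and $16N^{1-s\zeta/4}$. We conclude with (i) and Lemma 1(a). ∎

## 5 Proof of Theorem 1

### 5.1 Reduction to a block model

**Proposition 1.** *Under the assumptions of Theorem 1, there are $s_0,\delta_0>0$ such that $P_M\preceq_{s_0,n^{1-\delta_0}}Q$ for all large $n$ and all $M\in\mathcal T^{n\times m}$.*

*Proof.* In this proof, $\preceq$ stands for $\preceq_{s',n^{1-\delta'}}$ with some $s',\delta'>0$ that depend only on $\varepsilon$, $A$ and $\alpha$. By Lemma 1, this relation passes to mixtures and can be chained a bounded number of times. We put $r_*=1$.

*Rounding.* Replace each entry of $M$ by a point of $\mathcal T_n$ as in (H3). Given $(\sigma,\tau)$, the likelihood ratio between the two laws of $Y$ has second moment at most $(1+A/n^2)^{nm}=O(1)$. By Lemma 1, we may assume that $M\in\mathcal T_n^{n\times m}$.

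*Parameters.* Set
$$
k=\big\lceil e^{mC_n}n^{\varepsilon/4}\big\rceil,\qquad l=\big\lceil e^{nC_n}n^{\varepsilon/4}\big\rceil,\qquad s=\frac{\varepsilon}{8A},\qquad\zeta=\frac{\varepsilon}{36}.
$$
For large $n$ we have $k\le n$, $l\le m$ and $kl\le4n^{1-\varepsilon/2}$.

*Rows.* Condition on $\tau$. The rows of $Y$ then have the law $\Pi$ of Lemma 2, with $N=n$, $\varrho=W_*^{\otimes m}$ and $p_i(y)=\prod_jr_{M_{i\tau(j)}}(y_j)$. By (H1) and the bound $mC_n\le\log n$,
$$
\int p_i^{1+s}d\varrho\le e^{mC_n(s+As^2)}\le(kn^{-\varepsilon/8})^s,
$$
so (7) holds. Changing $\tau$ only permutes the coordinates of $y$. Hence the same indices $i_2,\dots,i_k$ work for every $\tau$.

Let $M'$ be the $k\times m$ matrix whose first row consists of symbols $*$ and whose other rows are the rows $i_2,\dots,i_k$ of $M$. Averaging over $\tau$ gives $P_M\preceq P'$. Under $P'$, the labels $a_i\in[k]$ are i.i.d. uniform and independent of $\tau$, and $Y_{ij}\sim W_{M'_{a_i\tau(j)}}$.

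*Columns.* Now condition on $a=(a_i)$. Under $P'$, the columns of $Y$ have the law $\Pi$ of Lemma 2, with $N=m$ and densities $y\mapsto\prod_ir_{M'_{a_ij}}(y_i)$. Their moments of order $1+s$ are at most $(l\,n^{-\varepsilon/8})^s\le(l\,m^{-4\zeta})^s$.

Lemma 2(ii) provides a $k\times l$ matrix $B(a)$, with entries in $\mathcal T_n\cup\{*\}$, such that
$$
P'(\,\cdot\mid a)\preceq Q(\,\cdot\mid k,l,a,B=B(a)).
$$
Let $P''$ be the average of the right side over $a$. Then $P'\preceq P''$.

*Cost of the block matrix.* Bounding the term $B=B(a)$ by the sum over all values of $B$, we get
$$
P''\le nm\,(n^A+1)^{kl}\,Q .
$$
The logarithm of the prefactor is $O(n^{1-\varepsilon/2}\log n)$. Thus $P''\preceq Q$, and the proposition follows. ∎

### 5.2 From relative entropy to squared error

The next lemma adapts the averaging of predictive distributions used in [21]. We use erasures to order the observations, as in the area theorem of coding theory [15].

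Let $\mu,\mu'$ be priors on $\mathcal T^{n\times m}$, and let $P,P'$ be the corresponding laws of $Y$. Define
$$
L(u)=\frac1{nm}\sum_e\mathbb E_\mu\Big(\Theta_e-\mathbb E_{\mu'}\big[\Theta_e\mid Y_{S_u\setminus\{e\}}\big]\Big)^2,
$$
where the outer expectation also averages over $S_u$.

**Lemma 3.** *For $0\le u_0<u_1\le1$,*
$$
\frac1{u_1-u_0}\int_{u_0}^{u_1}L(u)\,du\le\mathrm{mmse}(\mu,u_1)+2\chi_n+\frac{4A\,D(P\|P')}{(u_1-u_0)\,nm\,C_n}.
$$

*Proof.* We may assume that $D(P\|P')$ is finite. For a set $S$ of entries, let $\mathcal D(S)\in[0,D(P\|P')]$ be the relative entropy between the two laws of $Y_S$. Let $w_e,w_e'$ be the conditional laws of $Y_e$ given $Y_{S\setminus\{e\}}$ under the two priors. Let $x_e,x_e'$ be the corresponding conditional means of $\Theta_e$.

By the chain rule, $\mathcal D(S\cup\{e\})-\mathcal D(S\setminus\{e\})=\mathbb E_\mu D(w_e\|w_e')$. Differentiating the polynomial $u\mapsto\mathbb E\,\mathcal D(S_u)$, we obtain
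$$
-\frac d{du}\mathbb E\,\mathcal D(S_u)=\sum_e\mathbb E\,D(w_e\|w_e'),
$$
where the right side is computed with $S=S_u$. Therefore
$$
\int_0^1\sum_e\mathbb E\,D(w_e\|w'_e)\,du\le D(P\|P'). \tag{9}
$$

Both $w_e$ and $w_e'$ are mixtures of the $W_t$. So the statistic $\phi$ of (H2) has means $x_e$ and $x'_e$ under these laws, and second moments at most $A/C_n$. By the Cauchy–Schwarz inequality,
$$
(x_e-x_e')^2\le\int\phi^2\big(\sqrt{w_e}+\sqrt{w'_e}\big)^2\int\big(\sqrt{w_e}-\sqrt{w'_e}\big)^2\le\frac{4A}{C_n}\,D(w_e\|w_e'). \tag{10}
$$

By orthogonality, $\mathbb E(\Theta_e-x'_e)^2=\mathbb E(\Theta_e-x_e)^2+\mathbb E(x_e-x_e')^2$. The last term is controlled by (9) and (10). By (6), leaving out $Y_e$ increases the Bayes error for $\Theta_e$ by at most $2\chi_n$. Hence, for $u\le u_1$,
$$
\frac1{nm}\sum_e\mathbb E(\Theta_e-x_e)^2\le\mathrm{mmse}(\mu,u_1)+2\chi_n. \tag{11}
$$
This proves the lemma. ∎

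### 5.3 The final part

The lower bound in Theorem 1 follows from (2). For the upper bound, take $\mu=\mu_M$ and $\mu'=\nu$. Equivariance and Jensen's inequality applied to (3) give $R(\hat\theta_\eta,M)\le\eta^{-1}\int_0^\eta L(u)\,du$. Proposition 1 and Lemma 1(d) give $D(P_M\|Q)=O(n^{1-\delta_0})$, uniformly in $M$. Since $nC_n\ge1/A$ and $\chi_n=O(n^{-1}\log n)$, Lemma 3 proves the theorem for any $\delta<\min(\delta_0,1)$. ∎

## 6 Proof of Theorem 2

### 6.1 The construction

Choose $\eta,\delta>0$ so small that
$$
(1-\eta)(1-2\eta)(1+\varepsilon)\ge1+3\delta,\qquad(1+\delta)\frac{\max(1,\alpha)}{1+\alpha}<1.
$$
Put $\beta=m/(n+m)$ and
$$
k=\big\lfloor n^{(1+\delta)\beta}\big\rfloor,\qquad l=\big\lfloor n^{(1+\delta)(1-\beta)}\big\rfloor,\qquad J=\lceil\log^2n\rceil .
$$
Then $k,l=o(n)$ and $kl\sim n^{1+\delta}$.

Call the first $\lfloor\eta n\rfloor$ rows *special*, and divide them into $k$ classes. Divide the other, *ordinary*, rows into $J$ classes. Likewise, divide $\lfloor\eta m\rfloor$ special columns into $l$ classes and the ordinary columns into $J$ classes. In each division, the sizes of the classes differ by at most one.

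Let $B$ have i.i.d. entries with law $\pi$, indexed by the pairs of a row class and a column class. Let $M$ be the block matrix with these values. We will show that, for every estimator $\hat\theta$,
$$
\mathbb E_BR(\hat\theta,M)\ge\eta^2\,\mathrm{Var}(\pi)-o(1),\qquad\mathbb E_B\,\mathrm{MMSE}_\eta(M)=o(1), \tag{12}
$$
with error terms that do not depend on $\hat\theta$. Since $C_n>0$, the measure $\pi$ is not a point mass. So (12) implies the theorem.

### 6.2 The lower bound for an arbitrary estimator

Consider the block formed by a special row class and a special column class. It has $O(n^{1-\delta})$ entries, and the observations outside it are independent of its value and of its observations. The mutual information between its value and $Y$ is thus $O(n^{1-\delta}C_n)=o(1)$. By (6), the Bayes error for this value is $\mathrm{Var}(\pi)-o(1)$. These blocks contain a fraction $\eta^2+o(1)$ of all entries, which proves the first part of (12).

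### 6.3 The upper bound for the oracle

Fix $B$, and permute the rows and columns of $M$ at random. Let $\Xi$ record which rows and columns of the permuted matrix are special, together with the classes of the ordinary ones. Its entropy is at most $(n+m)\log(J+1)$.

Apply Lemma 3 with $\mu=\mu_M(\cdot\mid\Xi)$, $\mu'=\mu_M$, $u_0=\eta$ and $u_1=2\eta$, and average over $\Xi$. The average of $L(u)$ is at least $\mathrm{MMSE}_\eta(M)$ when $u\ge\eta$. The average of the relative entropy is $I(\Xi;Y)=O(n\log\log n)$, while $nmC_n$ is of order $n\log n$. Therefore, uniformly in $B$,
$$
\mathrm{MMSE}_\eta(M)\le\mathbb E_\Xi\,\mathrm{mmse}\big(\mu_M(\cdot\mid\Xi),2\eta\big)+o(1).
$$

It now suffices to show that the class of a given special row or column can be found from $B$, $\Xi$ and $Y_{S_{2\eta}}$ with probability $1-o(1)$, on average over $B$. The oracle then reads each entry from $B$.

Consider a special row $i$ of class $a$. Let $b_j$ be the class of the ordinary column $j$. For each special row class $a'$, define the score
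$$
\Lambda(a')=\sum_{j\ \mathrm{ordinary},\ (i,j)\in S_{2\eta}}\log r_{B_{a'b_j}}(Y_{ij}).
$$
We select a class whose score exceeds $T=(1+2\delta)\beta\log n$.

*The true class.* We have
$$
\mathbb E\Lambda(a)\ge(1-\eta)(1-2\eta)\,mC_n\ge(1+3\delta)\beta\log n .
$$
Since $r\log^2r\le(r-1)^2$, the conditional variance of $\Lambda(a)$ given $B$ is at most $m\chi_n=O(\log n)$. The conditional mean is a sum of $J$ independent terms, each at most $2m\chi_n/J$ in absolute value, so its variance is $O(1)$. By Chebyshev's inequality, $\Lambda(a)>T$ with probability $1-o(1)$.

*The other classes.* Let $a'\ne a$ and put $\kappa(t,t')=\int(r_t-1)(r_{t'}-1)\,dW_*$. Then $|\kappa|\le\chi_n$, and $\kappa$ has mean zero under $\pi\otimes\pi$. Let $m_b\le2m/J$ be the size of the ordinary column class $b$. Independence and Hoeffding's lemma give
$$
\mathbb E\,e^{\Lambda(a')}=\prod_{b=1}^J\mathbb E_{\pi\otimes\pi}\big(1+(1-2\eta)\kappa\big)^{m_b}\le\exp\Big(\frac{2m^2\chi_n^2}{J}\Big)=O(1).
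$$
So the probability that some false class has a score above $T$ is $O(ke^{-T})=O(n^{-\delta\beta})$.

Special columns are treated in the same way, with $1-\beta$ in place of $\beta$. This proves the second part of (12). ∎

## 7 Proof of Theorem 3

We use the following result of Miolane [16, Theorem 2]. For a law $P$ on $\mathbb R^k$ and $q\in\mathbb S_k^+$, let $\psi_P(q)$ be the relative entropy of the law of $q^{1/2}x+z$ with respect to that of $z$. Here $x\sim P$, and $z$ is an independent standard Gaussian vector. In the model of Corollary 3, the free energy $\frac1nD(\mathrm{Law}(Y)\|\gamma)$ converges to
$$
\sup_{q_v\in\mathbb S_k^+}\inf_{q_u\in\mathbb S_k^+}\Big\{\psi_{P_U}(\lambda\alpha q_v)+\alpha\,\psi_{P_V}(\lambda q_u)-\frac{\lambda\alpha}2\mathrm{Tr}[q_uq_v]\Big\}. \tag{13}
$$
Appendix B removes the assumption of invertible covariances when the priors have finite support.

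We also need a derivative identity. Let $X_t=X_0+t\dot X$, where $X_0$ and $\dot X$ are bounded random vectors. Let $\mathcal L_t$ be the density of $Y_t=X_t+Z$ with respect to $\gamma$. Since $\nabla\log\mathcal L_t(Y_t)=\mathbb E[X_t\mid Y_t]$ and $\int\partial_t\mathcal L_t\,d\gamma=0$,
$$
\frac d{dt}\,\mathbb E\log\mathcal L_t(Y_t)=\mathbb E\big\langle\dot X,\mathbb E[X_t\mid Y_t]\big\rangle. \tag{14}
$$

### 7.1 Continuity in the operator norm

For a kernel $K$, let $\tilde P_K$ be the law of $Y$ when the signal is $\Theta_{ij}=K(a_i,b_j)$, with independent uniform labels $a_i,b_j\in[0,1]$. Put $\tilde F_n(K)=\frac1nD(\tilde P_K\|\gamma)$. Write $\|K\|_{\mathrm{op}}$ for the norm of $K$ as an operator on $L^2[0,1]$.

**Lemma 4.** *There is a constant $c_\lambda$ such that, for all $n$ and all kernels $K,K'$,*
$$
|\tilde F_n(K)-\tilde F_n(K')|\le c_\lambda\big(\|K-K'\|_{\mathrm{op}}+n^{-1/2}\big).
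$$

*Proof.* Let $\dot K=K'-K$, and consider the model with kernel $K+t\dot K$ for $t\in[0,1]$. By (14) and exchangeability,
$$
\frac d{dt}\tilde F_n(K+t\dot K)=\frac{\lambda m}n\,\mathbb E\big[\dot K(a_1,b_1)\,\mathbb E[\Theta_{11}\mid Y]\big].
$$
Let $\mathcal G$ be generated by all labels except $a_1,b_1$ and all observations except $Y_{11}$. Since $|\Theta_{11}|\le1$, the last expectation is at most $\mathbb E\,|\mathbb E[\dot K(a_1,b_1)\mid\mathcal G,Y_{11}]|$ in absolute value. By (6), removing $Y_{11}$ from the conditioning changes this bound by $O(n^{-1/2})$.

Given $\mathcal G$, the labels $a_1$ and $b_1$ are independent. Call their conditional densities $f$ and $g$. Then
$$
\big|\mathbb E[\dot K(a_1,b_1)\mid\mathcal G]\big|\le\|\dot K\|_{\mathrm{op}}\|f\|_2\|g\|_2 .
$$
Let $p_a$ be the density of $(Y_{1j})_{j\ge2}$ given the column labels and $a_1=a$. These are Gaussian densities with identity covariance, and the squared distance between any two of their means is at most $4\lambda m/n$. By Jensen's inequality,
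$$
\mathbb E\|f\|_2^2=\mathbb Ef(a_1)=\mathbb E\,\frac{p_{a_1}}{\int_0^1p_a\,da}\le\int_0^1\mathbb E\,\frac{p_{a_1}}{p_a}\,da\le e^{4\lambda m/n}.
$$
In the same way, $\mathbb E\|g\|_2^2\le e^{4\lambda}$. We conclude by the Cauchy–Schwarz inequality and integration over $t$. ∎

### 7.2 Uniform convergence of the free energy

Let $M_0$ be a fixed $n_0\times m_0$ matrix with entries in $[-1,1]$. We claim that $\tilde F_n(K_{M_0})\to\Phi_{M_0}(\lambda)$. This is trivial if $M_0=0$. Otherwise, write $M_0=U_0V_0^{\intercal}$ with factors of full column rank $k$. Then $\tilde P_{K_{M_0}}$ is the low-rank model in which $P_U$ and $P_V$ are the empirical laws of the rows of $U_0$ and $V_0$.

The maps $q_1\mapsto U_0^{\intercal}q_1U_0$ and $q_2\mapsto V_0^{\intercal}q_2V_0$ are onto $\mathbb S_k^+$. Moreover $\psi_{P_U}(q)=\psi_{n_0}(U_0qU_0^{\intercal})$, and similarly for $V_0$. These substitutions turn (13) into (4), which proves the claim.

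Let $\zeta>0$. By the weak regularity lemma [5, 14], there is a finite list of matrices $M_0$ such that every kernel, after relabeling, is within $\zeta$ of some $K_{M_0}$ in cut norm. Relabeling does not change $\tilde F_n$. For a difference $\dot K$ of two kernels,
$$
\|\dot K\|_{\mathrm{op}}^4\le\int\dot K(x,y)\dot K(x,y')\dot K(x',y)\dot K(x',y')\le32\,\|\dot K\|_\square,
$$
where the second inequality follows by fixing $x'$ and $y'$.

Lemma 4 now shows that the sequence $\tilde F_n$ is uniformly Cauchy on the set of all kernels. Its limit $\Phi_K(\lambda)$ is continuous in cut norm, is invariant under relabeling, and satisfies $\Phi_{K_M}=\Phi_M$. In particular,
$$
\sup_{M\in[-1,1]^{n\times m}}\big|\tilde F_n(K_M)-\Phi_M(\lambda)\big|\longrightarrow0. \tag{15}
$$

It remains to pass from independent labels to permutations. Apply Lemma 2(i) to the rows given $\tau$, and then to the columns given the row labels. Condition (7) holds with $k=N$, $s=1$ and $\zeta=1/8$, because its left side is bounded. By Lemma 1, $D(P_M\|\tilde P_{K_M})=o(n)$ uniformly in $M$.

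Let $\ell=\log(d\tilde P_{K_M}/d\gamma)$. Each partial derivative of $\ell$ is a posterior mean, and is bounded by $\sqrt{\lambda/n}$. So $\ell(Y)$ is $\sqrt{\lambda m}$-Lipschitz in $Z$, and it changes by $O(1)$ when one label changes. By Gaussian concentration and the bounded differences inequality, $\ell$ is sub-Gaussian under $\tilde P_{K_M}$ with variance proxy $O(n)$. The Donsker–Varadhan inequality gives
$$
\big|\mathbb E_{P_M}\ell-n\tilde F_n(K_M)\big|=O\Big(\sqrt{n\,D(P_M\|\tilde P_{K_M})}\Big)=o(n).
$$
Since $nF_n(M,\lambda)=D(P_M\|\tilde P_{K_M})+\mathbb E_{P_M}\ell$, the first assertion of Theorem 3 follows from (15).

### 7.3 The final part

Let $\mu$ be any prior with $\rho=\mathbb E\|\Theta\|^2/(nm)<\infty$. Let $F_\eta(\lambda)$ be $1/n$ times the relative entropy of the law of $Y_{S_\eta}$ with respect to pure noise, averaged over $S_\eta$. The I-MMSE identity [9] reads
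$$
F_\eta'(\lambda)=\frac1{2n^2}\,\mathbb E\sum_{e\in S_\eta}\mathbb E[\Theta_e\mid S_\eta,Y_{S_\eta}]^2 .
$$
The right side is nondecreasing in $\lambda$. So $F_\eta$ is convex, and so are the limits $\Phi_M$ and $\Phi_K$. The right side is also at most $\frac m{2n}(\rho-\mathrm{mmse}(\mu,\eta))$, with equality when $\eta=0$.

By the chain rule and the convexity of relative entropy, $0\le F_0(\lambda)-F_\eta(\lambda)\le\eta\lambda\rho\,m/(2n)$. Comparing derivatives with chords, we obtain at the value $\lambda$
$$
\mathrm{mmse}(\mu,0)\ge\rho-\frac{2n}m\,\frac{F_0(\lambda_2)-F_0(\lambda)}{\lambda_2-\lambda}, \tag{16}
$$
$$
\mathrm{mmse}(\mu,\eta)\le\rho-\frac{2n}m\,\frac{F_0(\lambda)-F_0(\lambda_1)}{\lambda-\lambda_1}+\frac{\eta\lambda\rho}{\lambda-\lambda_1}. \tag{17}
$$

Take $\mu=\mu_M$ and $\eta=1/\log n$. By Section 7.2, we may replace $F_0$ by $\Phi_M$ at the points $\lambda_1,\lambda,\lambda_2$, with a uniform error $o(1)$. Convexity of $\Phi_M$ and Theorem 1 then give (5). ∎

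### 7.4 Proofs of the corollaries

*Proof of Corollary 1.* By Section 7.2, $\Phi_{M_n}\to\Phi_K$ pointwise. As these functions are convex, $\Phi'_{M_n}\to\Phi_K'$ at every point where $\Phi_K$ is differentiable. Apply (5) with $\lambda_1,\lambda_2$ chosen among such points, and let them tend to $\lambda$. ∎

*Proof of Corollary 2.* For $M\in\mathcal M_n$, the prior $\mu_M$ is supported in $\mathcal M_n$. So the minimax risk lies between $\sup_M\mathrm{MMSE}_0(M)$ and $\sup_MR(\hat\theta_{1/\log n},M)$. By (5), the upper limits of both lie in $[\mathcal E(\lambda_2),\mathcal E(\lambda_1)]$. The function $\mathcal E$ is nonincreasing, hence continuous outside a countable set. ∎

*Proof of Corollary 3.* Let $X'$ be obtained by clipping the entries of $X$ at $\pm\sqrt{\lambda_n/n}$. Let $P$ and $P'$ be the laws of $X+Z$ and $X'+Z$. By convexity and dominated convergence,
$$
D(P\|P')\le\tfrac12\mathbb E\|X-X'\|^2=o(n).
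$$

The law of $X'$ is invariant under row and column permutations. So $P'$ is a mixture of laws $P_M$ for the Gaussian channel with parameter $\lambda_n$. Proposition 1 gives $P'\preceq_{s_0,\Delta}Q$ with $\Delta=o(n)$. By the tail bound of Lemma 1(d), $\mathbb E_{P'}(dP'/dQ)^{s_0/2}\le1+e^\Delta$. The Donsker–Varadhan inequality yields
$$
D(P\|Q)=D(P\|P')+\mathbb E_P\log\frac{dP'}{dQ}\le D(P\|P')+\frac2{s_0}\Big(D(P\|P')+\log(1+e^\Delta)\Big)=o(n).
$$

We now repeat the proof of Lemma 3, with $\mu$ the law of $\Theta=UV^{\intercal}$. Inequality (9) is unchanged. Two steps used boundedness, and we replace them as follows.

- In place of (10), note that under $Q$ the conditional law of $Y_e$ is that of a standard Gaussian plus an independent variable bounded by $1$. It is sub-Gaussian with variance proxy $2$. Hence the squared difference between the two conditional means of $X_e$ is at most $4D(w_e\|w_e')$.
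- In place of (11), split $\Theta_e$ into a bounded part and a part that is small in $L^2$. Apply (6) to the bounded part, using $I(\Theta_e;Y_e\mid Y_{S\setminus\{e\}})=O(1/n)$. Then (11) holds with $o(1)$ in place of $2\chi_n$.

For fixed $\eta$, this gives $\frac1{\lambda m}\mathbb E\|\hat X_\eta-X\|^2\le\mathrm{mmse}(\mu,\eta)+o(1)$. In (17), let $n\to\infty$, then $\eta\to0$, then $\lambda_1\to\lambda$. The resulting upper bound is $\rho-\frac2\alpha\Phi'(\lambda)$. By (16) and (17), this is also the limit of $\mathrm{mmse}(\mu,0)$, which no estimator can improve on. ∎

## Appendix A: Regularity of the three channels

*Gaussian noise.* Let $h=\sqrt{\lambda/n}$, and let $\pi$ be uniform on $\{-1,1\}$. The density of $W_*$ with respect to $\mathcal N(0,1)$ is $w(y)=e^{-h^2/2}\cosh(hy)$. With $g$ standard Gaussian,
$$
C_n=h^2-\mathbb E\log\cosh(h^2+hg)=h^2/2+O(h^4).
$$
Since $w(y)^{-s}=1+sh^2(1-y^2)/2+O(h^4(1+y^4))$, we have
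$$
\int r_t^{1+s}dW_*=e^{s(1+s)h^2t^2/2}\;\mathbb E\,w\big(g+(1+s)ht\big)^{-s}=1+\tfrac12s(1+s)h^2t^2+O(h^4).
$$
This gives (H1). For (H2), use $Y/h$. For (H3), use a grid of mesh $n^{-2}$.

*Sparse bipartite graph.* Let $p=d/n$ and $\pi=\mathrm{Ber}(1/\mathrm e)$. Then $W_*=\mathrm{Ber}(p/\mathrm e)$, $C_n=p/\mathrm e+O(p^2)$, and
$$
\int r_t^{1+s}dW_*=1+p\big(\mathrm e^st^{1+s}-(1+s)t+s/\mathrm e\big)+O(p^2).
$$
The coefficient of $p$ is convex in $t$, and is at most $s/\mathrm e+s^2$ at $t=0$ and $t=1$. This gives (H1). For (H2), use $Y/p$. For (H3), round $t$ upward to a grid of mesh $n^{-2}$, so that $\chi^2(W_t\|W_{t'})\le p(t'-t)/(1-p)$.

*Completion.* Let $p=d/n$, and let $\pi$ be uniform. Then $C_n=p\log2$ and $\int r_t^{1+s}dW_*=1+p(2^s-1)$, which gives (H1). For (H2), use $Y/p$. For (H3), take $\mathcal T_n=\mathcal T$.

## Appendix B: Priors with a singular covariance

We show that (13) is the limit of the free energy for all finitely supported $P_U$ and $P_V$. By [16, Appendix A], $\psi_P$ is convex and differentiable, with $0\preceq\nabla\psi_P\preceq\frac12\mathbb E_P[xx^{\intercal}]$ in the semidefinite order.

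For $x,y\in\mathbb S_k^+$, put
$$
\langle x,y\rangle=\frac{\lambda\alpha}2\mathrm{Tr}[xy],\qquad G(x)=\psi_{P_U}(\lambda\alpha x),\qquad H(y)=\alpha\psi_{P_V}(\lambda y).
$$
Let $G^*$ and $H^*$ be the conjugates for this pairing, with suprema taken over $\mathbb S_k^+$. The gradients of $G$ and $H$ lie in $\mathbb S_k^+$, so $G^{**}=G$ and $H^{**}=H$. Therefore (13) equals
$$
\sup_x\{G(x)-H^*(x)\}=\sup_{x,y}\{\langle x,y\rangle-G^*(y)-H^*(x)\}=\sup_y\{H(y)-G^*(y)\}.
$$

The function $H^*(x)$ is infinite unless $\mathbb E_{P_V}[vv^{\intercal}]-x\in\mathbb S_k^+$, and similarly for $G^*$. For priors supported in a fixed ball, the first and last suprema can thus be restricted to a fixed compact set. Changing $P_U$ alters the value by at most the uniform change in $G$ on that set. The same holds for $P_V$ and $H$.

Now add to every row of $U$ and $V$ an independent vector that is uniform on $\{-\zeta,\zeta\}^k$. The new priors have invertible covariances. By (14), the free energy changes by $O(\zeta)$ uniformly in $n$, and $G$ and $H$ change by $O(\zeta)$ on compact sets. We apply the theorem of [16] to the new priors and let $\zeta\to0$.
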